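\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\suu}{\textsf{SUU}}
\newcommand{\topt}{T^{\mathrm{OPT}}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Proof of the Lin--Rajaraman Bounds for\\ Multiprocessor Scheduling under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiprocessor scheduling under uncertainty, $n$ unit-time jobs with precedence constraints are run on $m$ unreliable machines. An attempt by machine $i$ at job $j$ succeeds independently with a known probability $p_{ij}$, and the objective is the expected makespan. Lin and Rajaraman gave polylogarithmic approximations for independent jobs, disjoint chains, in- or out-trees, and directed forests.

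We give a short proof of all four results, whose only black box is linear programming. The ratios we obtain are $O(\log n)$ for independent jobs, $O(\log m\log n)$ for disjoint chains, and $O(\log n\log(n+m))$ for directed forests, including in- and out-trees. Each is at least as good as the original. The algorithms are deterministic and run in polynomial time, and the schedules are oblivious. The main step is a greedy pass in which jobs buy machine time and the sum of all prices never increases.
\end{abstract}

\section{Introduction}

This paper concerns \emph{multiprocessor scheduling under uncertainty} (\suu), a model proposed by Malewicz~\cite{Mal} for grid computing and project management. In both settings a task is split into dependent jobs, and the computer or worker that receives a job may fail to deliver it. A scheduler can guard against failure by giving one job to several machines at once, but other jobs must then wait.

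An instance has $n$ unit-time jobs, $m$ machines, a directed acyclic graph (dag) $C$ of precedence constraints, and a success probability $p_{ij}$ for each machine $i$ and job $j$. We seek a schedule whose expected makespan is close to that of the best adaptive schedule. Lin and Rajaraman~\cite{LR} found the first approximation algorithms for this problem. Our purpose is to prove their guarantees more simply.

\subsection{Our results}

Logarithms are to base $2$, and inside $O(\cdot)$ they are taken to be at least $1$. In each case below we compute, in deterministic polynomial time, a schedule that is \emph{oblivious}: its assignments do not depend on which attempts succeed.

\begin{itemize}
\item For independent jobs the ratio is $O(\log n)$ (\S\ref{sec:ind}). This implies Theorems 3.3, 3.6 and 4.5 of~\cite{LR}.
\item For disjoint chains the ratio is $O(\log m\log n)$ (\S\ref{sec:chains}). Theorem 4.4 of~\cite{LR} gives $O\bigl(\log m\log n\frac{\log(n+m)}{\log\log(n+m)}\bigr)$.
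\item For directed forests, meaning dags whose underlying undirected graph is a forest, the ratio is $O(\log n\log(n+m))$ (\S\ref{sec:forests}). Theorem 4.7 of~\cite{LR} gives $O\bigl(\log m\log^2 n\frac{\log(n+m)}{\log\log(n+m)}\bigr)$, and Theorem 4.8 gives $O(\log m\log^2 n)$ for in- or out-trees.
\end{itemize}

The proof is simpler in three places. First, the lower bound of~\cite{LR} truncates an optimal execution and uses backward induction on its execution tree. We take expectations over the whole execution, after which it is enough to observe that every job succeeds at least once.

The second simplification is the main one. To turn a fractional solution into a schedule, \cite{LR} buckets the probabilities, rounds through a network flow, and applies random delays with a tail bound. It then rescales time so that a union bound applies, and invokes an external derandomization theorem. We replace all of these steps by one greedy pass with one invariant. Rounding becomes easy because it is done for one job at a time against fixed prices, where it is a fractional knapsack problem.

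Third, the same pass handles chains, trees and forests. It needs a decomposition of a forest into chains, for which we give an explicit formula and a short proof.

\subsection{Related work}

The closest later work is that of Crutchfield, Dzunic, Fineman, Karger and Scott~\cite{CDFKS}. They obtain adaptive schedules with ratio $O(\log\log\min\{m,n\})$ for independent jobs. Their ratio is larger by a factor $\log(n+m)$ for chains, and by a further factor $\log n$ for forests. We improve their forest bound, but do not claim their adaptive bounds for independent jobs or chains. The oblivious $O(\log n)$ bound for independent jobs is also theirs, and we only give a shorter proof. Their arguments refine those of~\cite{LR} and retain the bucketing, the flows, the random delays and the appeal to a decomposition theorem.

Our ingredients have well-known sources in scheduling. The notion of mass and the linear program are adapted from~\cite{LR}. Relaxing a policy by taking expectations is standard in stochastic scheduling; see~\cite{MSU}. Repeating a finite schedule until every job is done appears in~\cite{LR,CDFKS}. The vertex rounding in \S\ref{sec:ind} follows Lenstra, Shmoys and Tardos~\cite{LST}, and the greedy knapsack rule is Dantzig's~\cite{Dan}.

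Random delays are due to Leighton, Maggs and Rao~\cite{LMR} and were developed for job shops by Shmoys, Stein and Wein~\cite{SSW}. Bansal, Kimbrel and Sviridenko~\cite{BKS} gave a randomized $O(\log m/\log\log m)$-approximation for job shops with unit operations. We follow them in charging each step for its own congestion, which avoids a union bound over time. Our prices are a pessimistic estimator in the sense of Raghavan~\cite{Rag}, and resemble the exponential costs used in online load balancing~\cite{AAFPW}.

Kumar, Marathe, Parthasarathy and Srinivasan~\cite{KMPS} showed that a forest splits into $O(\log n)$ blocks of chains. The idea of shortening the range of the delays by a logarithmic factor comes from their treatment of in- and out-trees. Our proof of the decomposition uses the heavy and light edges of Sleator and Tarjan~\cite{ST}. What we add to these ideas is the priced greedy pass, which rounds and schedules at the same time.

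\section{Schedules, mass, and a lower bound}

We first fix the model (\S\ref{sec:sched}). We then reduce \suu{} to a deterministic problem and bound the optimum from below (\S\ref{sec:mass}).

\subsection{Schedules}\label{sec:sched}

Let $J$ be the set of jobs and $M$ the set of machines. The $p_{ij}$ are rationals given in binary, and every job has some $p_{ij}>0$. We write $j\to k$ for an arc of $C$. A job is \emph{eligible} once all its predecessors have finished.

\begin{definition}
A \textbf{schedule} assigns each machine to at most one job in each step $t=1,2,\dots$, possibly depending on earlier outcomes. If machine $i$ is assigned to an eligible unfinished job $j$, it makes an \emph{attempt}, which succeeds independently with probability $p_{ij}$. Otherwise it idles. A job finishes in the first step in which some attempt at it succeeds. The schedule is \textbf{oblivious} if its assignments depend only on $t$.
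\end{definition}

The \emph{makespan} is the step in which the last job finishes, and $\topt$ is the optimal expected makespan over all schedules. It is finite, since all machines can work on one job at a time in topological order. Because $\topt$ can be exponential in the input size, we output an oblivious schedule as a list of patterns of steps with repetition counts in binary, to be run cyclically. The assignment at any given step can be read from this list in polynomial time.

\subsection{Success probabilities and mass}\label{sec:mass}

Throughout, $K=\ceil{\log n}+1$.

\begin{definition}
In a finite oblivious schedule, the \textbf{mass} of job $j$ is the sum of $p_{ij}$ over all pairs $(i,t)$ such that machine $i$ is assigned to $j$ in step $t$. The schedule is a \textbf{round} if every job has mass at least $K$ and, for each arc $j\to k$, all steps assigned to $j$ precede all steps assigned to $k$.
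\end{definition}

\begin{lemma}\label{lem:repeat}
Repeating a round of length $R$ forever gives an oblivious schedule with expected makespan at most $2R$.
\end{lemma}

\begin{proof}
For each assignment of a machine $i$ to a job $j$, toss in advance a coin with success probability $p_{ij}$, to be used if the attempt takes place. Call a repetition \emph{good} if every job has a successful coin in it. Since $1-p\le e^{-p}$, each repetition is good with probability at least $1-ne^{-K}\ge 1/2$, independently of the others. In a good repetition, induction in topological order shows that each job is eligible by its first assigned step and finished by its last. The expected index of the first good repetition is at most $2$.
\end{proof}

It remains to find a short round. We use the following linear program, in which $x_{ij}$ is the time machine $i$ spends on job $j$, and $s_j$ and $c_j$ are the start and completion times of $j$.
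\begin{align}
\textbf{(LP)}\qquad \min\ T\quad\text{s.t.}\qquad
\textstyle\sum_i p_{ij}x_{ij}&\ge 1 &&\forall j,\label{eq:mass}\\
\textstyle\sum_j x_{ij}&\le T &&\forall i,\label{eq:load}\\
0\le x_{ij}&\le c_j-s_j &&\forall i,j,\label{eq:box}\\
0\le s_j,\qquad s_j+1\le c_j&\le T &&\forall j,\label{eq:time}\\
c_j&\le s_k &&\forall\, j\to k.\label{eq:prec}
\end{align}

\begin{lemma}\label{lem:lp}
For every dag $C$, (LP) is feasible and its optimal value is at most $\topt$.
\end{lemma}

\begin{proof}
Run any schedule of finite expected makespan. Let $\hat T$ be its makespan, $\hat c_j$ the step in which $j$ finishes, and $\hat x_{ij}$ the number of attempts by $i$ at $j$. Let $\hat s_j$ be the largest $\hat c_k$ with $k\to j$, or $0$ if there is none. These variables satisfy \eqref{eq:load}--\eqref{eq:prec} almost surely, so their expectations do too. Whether an attempt is made is decided before its outcome is drawn. Hence $\sum_i p_{ij}\mathbb E[\hat x_{ij}]$ is the expected number of successful attempts at $j$. This is at least $1$, because $j$ finishes almost surely.
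\end{proof}

The one outside result we use is that a rational linear program can be solved, and a vertex of a nonempty rational polytope given by inequalities can be found, in deterministic polynomial time~\cite{Sch}. From now on $(x,s,c,T)$ is an optimal solution of (LP), so $1\le T\le\topt$.

\section{Independent jobs}\label{sec:ind}

When $C$ has no arcs, we need only decide how many steps each machine gives to each job.

\begin{theorem}\label{thm:ind}
For independent jobs, an oblivious schedule with expected makespan $O(\log n)\,\topt$ can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
The polytope
\[
\Bigl\{z\ge 0:\ \sum_i p_{ij}z_{ij}\ge K+1\ \ \forall j,\qquad \sum_j z_{ij}\le (K+1)T\ \ \forall i\Bigr\}
\]
contains $(K+1)x$. Let $z$ be a vertex. Consider the constraint matrix, with one row per job and one per machine. The columns of the positive $z_{ij}$ are linearly independent, since otherwise $z$ could be perturbed in two opposite directions. Restricted to suitable rows, these columns form a nonsingular square matrix. A nonzero term of its determinant matches each positive $z_{ij}$ to machine $i$ or to job $j$, using no machine or job twice.

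Find such a matching by augmenting paths. Round $z_{ij}$ up if it is matched to its machine, and down if it is matched to its job. Each job loses at most $1$ in mass, and each machine gains at most one step. Letting each machine serve its jobs in any order gives a round of length at most $(K+1)T+1$. Now apply Lemma~\ref{lem:repeat}.
\end{proof}

\section{Jobs with precedence constraints}

In \S\ref{sec:chains} we schedule disjoint chains, allowing them to be arranged in layers. In \S\ref{sec:forests} we show that every directed forest has such an arrangement with $O(\log n)$ layers.

\subsection{Disjoint chains}\label{sec:chains}

\begin{definition}
A \textbf{$\gamma$-layering} of $C$ is a partition of the jobs into directed paths, called \emph{chains}, with a layer $\ell(P)\in\{0,\dots,\gamma-1\}$ for each chain $P$, such that every arc between different chains leads to a strictly higher layer. A chain may be a single job.
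\end{definition}

Disjoint chains are the case $\gamma=1$. Fix a $\gamma$-layering. The plan is to give each job a window of time, shift the windows of each chain by a common delay, and let each job buy machine time inside its shifted window. The purchase is made by the following rule.

\begin{lemma}\label{lem:greedy}
Consider finitely many items $q$, with prices $w_q\ge0$ and masses $p_q\in[0,1]$. Suppose that numbers $y_q\in[0,1]$ satisfy $\sum_q y_qp_q\ge K+1$. Take items of positive mass in nondecreasing order of $w_q/p_q$, stopping as soon as their total mass is at least $K$. Then the set $G$ of items taken satisfies $\sum_{q\in G}w_q\le\sum_q y_qw_q$.
\end{lemma}

\begin{proof}
The process stops because $\sum_q p_q\ge K+1$. Let $\theta$ be the ratio of the last item taken. The quantity $w_q-\theta p_q$ is nonpositive on $G$ and nonnegative outside $G$, so
\[
\sum_{q\in G}(w_q-\theta p_q)\le\sum_q y_q(w_q-\theta p_q).
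\]
Also $\sum_{q\in G}p_q\le K+1\le\sum_q y_qp_q$. Multiply this by $\theta$ and add.
\end{proof}

\noindent\textbf{Windows and delays.} Put
\[
a_j=\floor{(K+2)s_j},\qquad b_j=\floor{(K+2)c_j},\qquad y_{ij}=\frac{(K+1)x_{ij}}{b_j-a_j}.
\]
By \eqref{eq:time}, $b_j-a_j\ge(K+2)(c_j-s_j)-1\ge(K+1)(c_j-s_j)$. Hence $0\le y_{ij}\le1$ by \eqref{eq:box}. The \emph{window} of $j$ at delay $\delta$ is
\[
W_j(\delta)=\{a_j+\delta+1,\dots,b_j+\delta\}.
\]
Let $\Delta=\ceil{(K+2)T/\gamma}$ and $N=2\gamma\Delta$. All jobs of a chain $P$ will receive the same delay, chosen from
\[
D_P=\{\ell(P)\Delta,\ \dots,\ (\ell(P)+1)\Delta-1\}.
\]
Whatever delays are chosen, all windows lie in $\{1,\dots,N\}$. Moreover, for each arc $j\to k$, the window of $j$ ends before that of $k$ begins. Indeed, $b_j\le a_k$ by \eqref{eq:prec}, and the delay of $j$ is at most that of $k$. In particular, the windows of one chain are disjoint.

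A \emph{slot} is a pair $(i,t)\in M\times\{1,\dots,N\}$, and its mass for job $j$ is $p_{ij}$. By \eqref{eq:mass}, taking a fraction $y_{ij}$ of each slot $(i,t)$ in its window would give $j$ the mass
\begin{equation}\label{eq:frac}
\sum_i\sum_{t\in W_j(\delta)}y_{ij}p_{ij}=(K+1)\sum_ip_{ij}x_{ij}\ge K+1.
\end{equation}
Finally, define the \emph{demand} of chain $P$ on machine $i$ as
\[
\alpha_{iP}=\frac1\Delta\sum_{j\in P}y_{ij}(b_j-a_j)=\frac{K+1}{\Delta}\sum_{j\in P}x_{ij}.
\]
By \eqref{eq:load}, every machine $i$ satisfies
\begin{equation}\label{eq:demand}
\sum_P\alpha_{iP}\le\frac{(K+1)T}{\Delta}\le\gamma.
\end{equation}

\medskip
\noindent\textbf{The algorithm.} Give every slot the price $w(i,t)=1$. Process the chains in any order, doing the following for each chain $P$.
\begin{enumerate}
\item Divide each price $w(i,t)$ by $1+\alpha_{iP}$.
\item Choose the delay $\delta\in D_P$ that minimizes
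\[
F(\delta)=\sum_{j\in P}\sum_i\sum_{t\in W_j(\delta)}y_{ij}\,w(i,t).
\]
\item Let each job $j\in P$ buy slots of total mass at least $K$ from $M\times W_j(\delta)$, by the rule of Lemma~\ref{lem:greedy}. This is possible by \eqref{eq:frac}.
\item Double the price of every slot just bought.
\end{enumerate}
Jobs of different chains may buy the same slot. When all chains are done, let $L(i,t)$ be the number of buyers of $(i,t)$, and let $L(t)=\max_iL(i,t)$. Replace each time $t$ by $L(t)$ consecutive steps, during which every machine $i$ serves each buyer of $(i,t)$ once. This preserves the masses and the order of the windows, so the result is a round of length $\sum_tL(t)$.

\begin{lemma}\label{lem:length}
The round has length at most $N(\log m+2\gamma)$.
\end{lemma}

\begin{proof}
We claim that processing a chain $P$ does not increase the sum of all prices. Let $w$ denote the prices after Step 1. That step lowered the sum by exactly
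\[
B=\sum_{i,t}\alpha_{iP}\,w(i,t).
\]
A fixed time $t$ lies in $W_j(\delta)$ for at most $b_j-a_j$ of the $\Delta$ delays in $D_P$. Hence the average of $F$ over $D_P$ is at most $B$, and the chosen delay has $F(\delta)\le B$. By Lemma~\ref{lem:greedy}, the jobs of $P$ together pay at most $F(\delta)$. Their windows are disjoint, so they buy distinct slots, and Step 4 raises the sum by exactly what they paid. This proves the claim.

The prices initially sum to $mN$. The final price of $(i,t)$ is $2^{L(i,t)}/\prod_P(1+\alpha_{iP})$, which is at least $2^{L(i,t)}e^{-\gamma}$ by \eqref{eq:demand}. By convexity,
\[
2^{\frac1N\sum_tL(t)}\le\frac1N\sum_t2^{L(t)}\le\frac1N\sum_{i,t}2^{L(i,t)}\le me^{\gamma}.
\]
Take logarithms and use $\log e<2$.
\end{proof}

\noindent\textbf{Running time.} Since $N$ may be exponentially large, we store slots by intervals. Keep a set of integer \emph{cut points}, initially $\{0,N\}$, and call an interval $(u,v]$ between consecutive cut points a \emph{piece}. We maintain that on each machine all slots of a piece have the same buyers, and therefore the same price.

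In Step 2, $F$ is affine between consecutive values of $\delta$ at which some $a_j+\delta$ or $b_j+\delta$ is a cut point. It suffices to test those values that lie in $D_P$, and the two ends of $D_P$. In Step 3, add the cut points $a_j+\delta$ and $b_j+\delta$, and break ties between slots first by machine and then by time. Job $j$ then buys one whole piece of one machine at a time, except that it may buy only an initial segment of the last piece. One division finds this segment, and one more cut point records it.

There are thus at most $3n+1$ pieces, and the prices, being products of at most $2n$ factors $2$ or $1/(1+\alpha_{iP})$, have polynomial bit length. In the round, a piece $(u,v]$ becomes a pattern of at most $n$ steps repeated $v-u$ times. The whole construction takes polynomial time.

\begin{theorem}\label{thm:layers}
Given a $\gamma$-layering of $C$, an oblivious schedule with expected makespan at most
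\[
4(K+2+\gamma)(\log m+2\gamma)\,\topt
\]
can be computed in deterministic polynomial time. In particular, when $C$ is a collection of disjoint chains, the approximation ratio is $O(\log m\log n)$.
\end{theorem}

\begin{proof}
Since $1\le T\le\topt$, we have $N\le2(K+2)T+2\gamma\le2(K+2+\gamma)\topt$. Apply Lemmas~\ref{lem:length} and~\ref{lem:repeat}. For disjoint chains take $\gamma=1$.
\end{proof}

\subsection{Tree-like precedence constraints}\label{sec:forests}

The next lemma is a version of the chain decomposition of~\cite{KMPS}.

\begin{lemma}\label{lem:forest}
Every directed forest on $n$ jobs has a $(6\floor{\log n}+3)$-layering, computable in polynomial time.
\end{lemma}

\begin{proof}
Root each tree of the underlying undirected forest arbitrarily. Call the arc between a vertex and its child \emph{heavy} if the child's subtree has more than half as many vertices as the parent's, and \emph{light} otherwise. Each vertex meets at most two heavy arcs, one shared with its parent and one with a child. The path from a root to any vertex has at most $\floor{\log n}$ light arcs, since each at least halves the subtree size.

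Let $h(v)$ be the number of light arcs on the path from the root to $v$ that point away from the root, minus the number that point toward it. Let $\varepsilon(v)$ be $-1$ if two heavy arcs leave $v$, $+1$ if two heavy arcs enter $v$, and $0$ otherwise. Set
\[
\ell(v)=3h(v)+\varepsilon(v).
\]
If $j\to k$ is light, then $h(k)=h(j)+1$, so $\ell(k)>\ell(j)$. If $j\to k$ is heavy, then $h(k)=h(j)$ and $\varepsilon(j)\le0\le\varepsilon(k)$. In that case $\ell(k)\ge\ell(j)$, with equality only if $\varepsilon(j)=\varepsilon(k)=0$.

Consider the arcs along which $\ell$ is constant. They are heavy and their ends have $\varepsilon=0$, so at most one of them enters and at most one leaves each vertex. They therefore partition the jobs into directed paths, and $\ell$ strictly increases along every other arc. Since $|\ell(v)|\le3\floor{\log n}+1$, adding $3\floor{\log n}+1$ to $\ell$ gives the layering.
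\end{proof}

\begin{theorem}\label{thm:forest}
When $C$ is a directed forest, an oblivious schedule with expected makespan $O(\log n\log(n+m))\,\topt$ can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:layers} to the layering of Lemma~\ref{lem:forest}. Both $K$ and $\gamma$ are $O(\log n)$.
\end{proof}

Collections of in-trees or out-trees are directed forests, and $\log(n+m)=O(\log m\log n)$. Theorem~\ref{thm:forest} therefore contains both the tree bound and the forest bound of~\cite{LR}, for all $m$ and $n$.

\section{Open problems}

Oblivious schedules must sometimes lose a factor $\Omega(\log n)$ against $\topt$. Take one machine and $n$ independent jobs with success probability $1/2$, so that $\topt=2n$. In its first $\floor{(n\log n)/4}$ steps, an oblivious schedule gives at least half of the jobs at most $(\log n)/2$ steps each. These jobs all finish by then with probability at most $(1-n^{-1/2})^{n/2}$, which tends to $0$. We do not know whether oblivious schedules can achieve the ratio $O(\log n)$ for chains or forests.

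Our method gives no polylogarithmic bound for general dags, which may need many layers. That case includes unique-machine precedence scheduling with unit jobs, obtained by taking $p_{ij}=1$ for one machine per job and $p_{ij}=0$ otherwise. Guruswami, Ren and Tang~\cite{GRT} showed that this special case is NP-hard to approximate within any constant factor. We know of no polylogarithmic approximation even for it.

\begin{thebibliography}{99}

\bibitem{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 44(3), 1997.

\bibitem{BKS} N.~Bansal, T.~Kimbrel, and M.~Sviridenko. Job shop scheduling with unit processing times. \emph{Math. Oper. Res.}, 31(2):381--389, 2006.

\bibitem{CDFKS} C.~Y. Crutchfield, Z.~Dzunic, J.~T. Fineman, D.~R. Karger, and J.~H. Scott. Improved approximations for multiprocessor scheduling under uncertainty. In \emph{Proc. SPAA}, pages 246--255, 2008. arXiv:0802.2418.

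\bibitem{Dan} G.~B. Dantzig. Discrete-variable extremum problems. \emph{Oper. Res.}, 5(2), 1957.

\bibitem{GRT} V.~Guruswami, X.~Ren, and S.~Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.

\bibitem{KMPS} V.~S.~A. Kumar, M.~V. Marathe, S.~Parthasarathy, and A.~Srinivasan. Scheduling on unrelated machines under tree-like precedence constraints. \emph{Algorithmica}, 55(1):205--226, 2009. Preliminary version in APPROX 2005.

\bibitem{LMR} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Programming}, 46, 1990.

\bibitem{LR} G.~Lin and R.~Rajaraman. Approximation algorithms for multiprocessor scheduling under uncertainty. In \emph{Proc. SPAA}, 2007. Theorem numbers refer to the full version, arXiv:cs/0703100.

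\bibitem{Mal} G.~Malewicz. Parallel scheduling of complex dags under uncertainty. In \emph{Proc. SPAA}, 2005.

\bibitem{MSU} R.~H. M\"ohring, A.~S. Schulz, and M.~Uetz. Approximation in stochastic scheduling: the power of LP-based priority policies. \emph{J. ACM}, 46(6), 1999.

\bibitem{Rag} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. System Sci.}, 37(2), 1988.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SSW} D.~B. Shmoys, C.~Stein, and J.~Wein. Improved approximation algorithms for shop scheduling problems. \emph{SIAM J. Comput.}, 23(3):617--632, 1994.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 26(3), 1983.

\end{thebibliography}
\end{document}
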